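\documentclass[12pt,hidelinks]{article}
\usepackage{amsmath,amssymb,natbib,hyperref}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\tbeta}{\breve{\boldsymbol\beta}}
\newcommand{\fbeta}{\breve{\boldsymbol\beta}_{\rm DSE}}
\newcommand{\fOmega}{\breve{\boldsymbol\Omega}_{\rm DSE}}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bOmega}{\boldsymbol\Omega}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\X}{\mathbf X}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\bH}{\mathbf H}
\newcommand{\bA}{\mathbf A}
\newcommand{\ba}{\mathbf a}
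\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{center}
{\Large\bf A Second-Moment Proof of Asymptotic Normality\\[4pt]
for Distributed Subsampling in the Cox Model}\\[14pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Zhang, Li and Wang for the distributed subsample estimator in the Cox model. The main step shows that the weighted Cox score is asymptotically linear whenever weighted averages are unbiased and have variances of the usual order. It uses one partition of the time axis and the Cauchy--Schwarz inequality. The proof needs no functional limit theorem, no full-data estimator and no convergence of the sampling probabilities. It covers the estimated covariance matrix, and it allows the sites to have different distributions and the at-risk probability to vanish at the end of follow-up.

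\medskip
\noindent{\bf Keywords:} Distributed learning; Massive survival data; Optimal subsampling; Ratio estimator.
\end{abstract}

\section{Introduction}

When survival data are very large and are held at several sites, one can fit the Cox model to a weighted subsample at each site and share only the summaries. \cite{DsubCox} proposed such a procedure, in which the local estimators are combined with Hessian weights as in \cite{LinXi}. Their main theorem states that the combined estimator, standardized by a sandwich matrix, is asymptotically normal.

The difficulty in this theorem lies at a single site. The sampling weights depend on the outcomes, so they are not predictable and the martingale argument of \cite{AG} does not apply directly. Moreover, the draws are independent only conditionally on the full data and a pilot sample. \cite{DsubCox} state the single-site limit as a lemma, for which they refer to \cite{JCGS} and \cite{WZW}, and they use the consistency of the estimated matrices without proof. \cite{JCGS} reach that limit in three stages: conditional normality about the full-data estimator, its extension to probabilities estimated from the pilot, and the passage to an unconditional limit about the true parameter. Conditional limits about the full-data estimator are also the basis of \cite{Qiao} and \cite{Han}. In the survey literature, \cite{Binder} adapted the score expansion of \cite{LinWei} to weighted samples. \cite{Lin2000} and \cite{BW} justified such expansions through weak convergence of weighted empirical processes.

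In this paper, we replace this chain of results by one elementary inequality. Let $P$ be the law of an observation, and let $Q$ be any weighted sample whose averages satisfy $E(Qf)=Pf$ and $\Var(Qf)\le\kappa Pf^2$. We show that the Cox score of $Q$ at the true parameter differs from the $Q$-average of a fixed bounded function by $O(\kappa^{2/3})$ in mean. For a subsample of size $r$, the law of total variance gives $\kappa=O(1/r)$, so the error is negligible on the scale $r^{-1/2}$. The rest of the proof is a law of large numbers and one characteristic function calculation.

The ingredients are classical. The linear term is that of \cite{LinWei}, and freezing an integrand on a partition is the Helly--Bray device. We also use the identity of \cite{HR} for the bias of a ratio estimator, and we locate the estimator by concavity, as in \cite{AG} and \cite{HP}. Our contribution is the observation that, on a partition into intervals of equal baseline hazard, two moments control the whole remainder.

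Section~\ref{sec2} sets up the model. Section~\ref{sec3} recalls the estimator and states the theorem, and Section~\ref{sec4} discusses the scope of the argument. The assumptions and the complete proof are in the Appendix.

\section{Model and Notation}\label{sec2}

An observation is $Z=(\X,\Delta,Y)$, where $\X\in\mathbb R^p$ is the covariate, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. The failure time $T$ and the censoring time $C$ are independent given $\X$, and $T$ has the conditional hazard \citep{Cox}
\begin{equation}\label{model}
\lambda(t\mid\X)=\lambda_0(t)\exp(\bbeta_0'\X).
\end{equation}
Follow-up ends at a fixed time $\tau$, when subjects still at risk are censored, so that $Y\le\tau$. Put $N(t)=\Delta I(Y\le t)$ and $\Lambda_0(t)=\int_0^t\lambda_0(s)ds$.

Site $k\in\{1,\dots,K\}$ holds $n_k$ independent observations with a fixed law $P_k$ of this form. \cite{DsubCox} take $P_1=\dots=P_K$. We only need the sites to share $\bbeta_0$.

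It is convenient to define the usual Cox quantities once, for any finite nonnegative measure $\mu$ on the observations. Write $\mu f=\int f\,d\mu$, let $\ba^{\otimes v}$ denote $1$, $\ba$, $\ba\ba'$ for $v=0,1,2$, and set $0/0=0$. Define $N_\mu(t)=\mu\{N(t)\}$ and
\[
S_\mu^{(v)}(t,\bbeta)=\mu\{I(Y\ge t)\X^{\otimes v}e^{\bbeta'\X}\},\qquad
\bar\X_\mu=\frac{S_\mu^{(1)}}{S_\mu^{(0)}},\qquad
\V_\mu=\frac{S_\mu^{(2)}}{S_\mu^{(0)}}-\bar\X_\mu^{\otimes2}.
\]
The score, the information and the score residual are
\begin{gather}
\U_\mu(\bbeta)=\mu[\Delta\{\X-\bar\X_\mu(Y,\bbeta)\}],\qquad
\bH_\mu(\bbeta)=\mu\{\Delta\V_\mu(Y,\bbeta)\},\nonumber\\
\bpsi_\mu(Z,\bbeta)=\Delta\{\X-\bar\X_\mu(Y,\bbeta)\}
-e^{\bbeta'\X}\int_{[0,Y]}\frac{\X-\bar\X_\mu(t,\bbeta)}{S_\mu^{(0)}(t,\bbeta)}\,dN_\mu(t).\label{resid}
\end{gather}
When $\mu$ has finite support, $\U_\mu$ is the gradient of the weighted log partial likelihood, which is concave with Hessian $-\bH_\mu$.

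\section{Distributed Subsample Estimation}\label{sec3}

\subsection{Subsampling Algorithm}

Site $k$ first draws a pilot sample of size $r_{0k}$ from its data, uniformly and with replacement. Let $Q_k^0$ be the empirical measure of the pilot, and let $\F$ be the $\sigma$-field generated by all the data and all the pilots. The site then computes $\F$-measurable sampling probabilities $\pi_{ik}$ such that
\begin{equation}\label{floor}
n_k\pi_{ik}\ge\delta,\qquad i=1,\dots,n_k,
\end{equation}
for a constant $\delta>0$. \cite{DsubCox} use the probabilities in Algorithm~1 of \cite{JCGS}. These are mixtures $(1-\delta)\pi_{ik}^{\rm app}+\delta/n_k$ of estimated optimal probabilities with uniform ones, so they satisfy \eqref{floor}. We use nothing else about them.

Given $\F$, all further draws are independent. Site $k$ draws $Z_{1k}^*,\dots,Z_{r_kk}^*$ with replacement according to the $\pi_{ik}$. With $\pi_{ik}^*$ the probability of the $i$th observation drawn, put
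\[
w_{ik}=\frac1{n_k\pi_{ik}^*},\qquad Q_kf=\frac1{r_k}\sum_{i=1}^{r_k}w_{ik}f(Z_{ik}^*).
\]
The site reports the solution $\tbeta_k$ of $\U_{Q_k}(\bbeta)=\mathbf0$, together with
\begin{equation}\label{local}
\breve\bPsi_k=r_k\bH_{Q_k}(\tbeta_k),\qquad
\breve\bGamma_k=\sum_{i=1}^{r_k}\Big(w_{ik}^2-\frac{w_{ik}}{n_k}\Big)\bpsi_{Q_k^0}(Z_{ik}^*,\tbeta_k)^{\otimes2}.
\end{equation}
The distributed subsample estimator and its estimated covariance matrix are
\begin{equation}\label{DSE}
\fbeta=\Big(\sum_{k}\breve\bPsi_k\Big)^{-1}\sum_{k}\breve\bPsi_k\tbeta_k,\qquad
\fOmega=\Big(\sum_{k}\breve\bPsi_k\Big)^{-1}\Big(\sum_{k}\breve\bGamma_k\Big)\Big(\sum_{k}\breve\bPsi_k\Big)^{-1}.
\end{equation}
These are the statistics in Section~3 of \cite{DsubCox}, with the same normalization.

\subsection{Asymptotic Properties}

The following result contains Theorem~1 of \cite{DsubCox}. Assumptions~\ref{a1}--\ref{a3} are theirs and are recalled in the Appendix.

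\begin{theorem}\label{main}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and that $K$ is bounded. Let $r_{0k}\to\infty$, $r_k\to\infty$ and $r_k=o(n_k)$ for each $k$. Then, with probability tending to one, each $\tbeta_k$ exists and is unique and $\fOmega$ is positive definite. Moreover,
\[
\fOmega^{-1/2}(\fbeta-\bbeta_0)\stackrel{d}{\longrightarrow}N(\mathbf0,\mathbf I).
\]
\end{theorem}

\begin{remark}
The sizes $r_1,\dots,r_K$ may grow at unrelated rates, and the rescaled matrix $(\sum_kr_k)\fOmega$ need not converge. The fourth assumption invoked in the original proof, a two-sided bound on the local information matrices, is not needed.
\end{remark}

\begin{remark}
The condition $r_{0k}\to\infty$ is implicit in \cite{DsubCox}: it is a hypothesis of Proposition~1 of \cite{JCGS}, on which their lemma rests. We use it only for $\breve\bGamma_k$, which can be inconsistent without it. For example, let $X=\pm1$ with equal probabilities, $\beta_0=0$, $C=\tau$ and $\pi_{ik}=1/n_k$. With probability bounded away from zero, a pilot of fixed size contains only censored subjects with $X=1$. The estimated residual is then $\Delta(X-1)$, whose second moment is twice the correct variance.
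\end{remark}

\section{Concluding Remarks}\label{sec4}

We have derived the limit theorem for the distributed subsample estimator directly from the model. The nonlinear part of the problem is handled by Lemma~\ref{L1}, which sees the sampling design only through two moments. That lemma therefore applies to any other design with the same moment bounds, such as Poisson subsampling with inclusion probabilities at least $\delta r_k/n_k$.

Two questions are left aside. First, we have not tried to improve the exponent $2/3$, since any exponent above $1/2$ is enough here. Second, the proof uses the boundedness of the covariates and of $K$, both of which are assumed in the original theorem. Relaxing either would require further estimates.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Until the last step of the proof we work at one site and drop the index $k$. Thus $P$ is the law of an observation, and $P_n$ is the empirical measure of the $n$ observations at the site. An omitted argument $\bbeta$ means $\bbeta_0$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the model and on $\delta$. The following conditions hold at every site.

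\begin{assumption}\label{a1}
$\Lambda_0(\tau)<\infty$, and $T\ge\tau$ with positive probability.
\end{assumption}
\begin{assumption}\label{a2}
For each $\bbeta$ in a compact set containing $\bbeta_0$, the matrix $\bH_{P_n}(\bbeta)$ has a positive definite limit in probability.
\end{assumption}
\begin{assumption}\label{a3}
$\|\X\|$ is bounded by a constant.
\end{assumption}

We use Assumption~\ref{a2} only at $\bbeta_0$. Assumption~\ref{a1} concerns $T$ rather than $Y$, so $P(Y\ge\tau)$ may be zero. By Assumption~\ref{a3} we restrict the sample space to bounded $\X$. Then $\bar\X_\mu$ and $\V_\mu$, being a weighted mean and covariance of $\X$, are bounded uniformly in $\mu$, $t$ and $\bbeta$.

We need one textbook fact about a single observation \citep[Chapters~1--2]{FH}. With $g_t=I(Y\ge t)e^{\bbeta_0'\X}$, the process $M(t)=N(t)-\int_0^tg_s\,d\Lambda_0(s)$ is a martingale with predictable variation $\int_0^tg_s\,d\Lambda_0(s)$, in the filtration generated by $\X$ and the subject's history. Hence $dN_P=S_P^{(0)}d\Lambda_0$, and the bounded function $\bpsi=\int_0^\tau\{\X-\bar\X_P(t)\}dM(t)$ satisfies
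\begin{equation}\label{info}
P\bpsi=\mathbf0,\qquad P\bpsi^{\otimes2}=\int_0^\tau\V_P\,S_P^{(0)}\,d\Lambda_0=\bH_P(\bbeta_0)=:\bPsi.
\end{equation}

Both lemmas below concern a random nonnegative measure $Q$ of finite support such that
\begin{equation}\label{mom}
E(Qf)=Pf,\qquad\Var(Qf)\le\kappa\,Pf^2\qquad\text{for every bounded real function }f.
\end{equation}
This holds for $P_n$ with $\kappa=1/n$. For one weighted draw, \eqref{floor} gives $w\le1/\delta$, and so
\begin{equation}\label{draw}
E\{wf(Z^*)\mid\F\}=P_nf,\qquad E\{w^2f(Z^*)^2\mid\F\}\le P_nf^2/\delta.
\end{equation}
By the law of total variance, the subsample satisfies \eqref{mom} with $\kappa=1/n+1/(\delta r)$. In the same way, conditioning on the data, the pilot $Q^0$ satisfies it with $\kappa=1/n+1/r_0$.

\begin{lemma}\label{L1}
If $Q$ satisfies \eqref{mom} with $0<\kappa\le1$, then $E\|\U_Q(\bbeta_0)-Q\bpsi\|\lesssim\kappa^{2/3}$.
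\end{lemma}

\noindent{\bf Proof.}
First consider a ratio $\rho_\mu=\mu f/\mu g$, where $|f|\lesssim g\lesssim1$ and $Pg>0$. It is bounded, and
\[
(\rho_Q-\rho_P)\,Pg=(Qf-Pf)-\rho_Q\,(Qg-Pg).
\]
By \eqref{mom}, the right side has second moment $\lesssim\kappa Pg$, and its mean is $-\Cov(\rho_Q,Qg)$. This gives the first bound below, and then the second by Cauchy--Schwarz:
\begin{equation}\label{ratio}
E(\rho_Q-\rho_P)^2\lesssim\kappa/Pg,\qquad|E\rho_Q-\rho_P|\lesssim\kappa/Pg.
\end{equation}

By the definition of $\bar\X_\mu$, we have $\mu[g_t\{\X-\bar\X_\mu(t)\}]=\mathbf0$ for all $\mu$ and $t$. Hence $\U_Q(\bbeta_0)=Q\int_0^\tau(\X-\bar\X_Q)\,dM$, and
\[
Q\bpsi-\U_Q(\bbeta_0)=Q\int_0^\tau\bA(t)\,dM(t),\qquad\bA=\bar\X_Q-\bar\X_P.
\]
Cut $[0,\tau]$ into $m$ left-closed intervals of equal $\Lambda_0$-measure. Fix one of them, $J$, with left endpoint $a$, and put
\[
q=P(Y\ge a),\qquad\theta_\mu=\frac{\mu(Y\in J)}{\mu(Y\ge a)},\qquad
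\xi=\int_JdM,\qquad\eta=\int_J(dN+g_t\,d\Lambda_0).
\]
If $q=0$, then $J$ contributes nothing almost surely, so let $q>0$. We have $P\xi=0$, $|\xi|\le\eta\lesssim1$ and $P\eta=2\int_JPg_t\,d\Lambda_0\lesssim q/m$. Thus \eqref{mom} and \eqref{ratio} give
\begin{equation}\label{cell}
E(Q\xi)^2+\Var(Q\eta)\lesssim\frac{\kappa q}{m},\qquad
E\|\bA(a)\|^2+\Var(\theta_Q)+|E\theta_Q-\theta_P|\lesssim\frac\kappa q.
\end{equation}
For $t\in J$ we have $0\le g_a-g_t\lesssim I(Y\in J)$ and
\[
(\mu g_a)\{\bar\X_\mu(a)-\bar\X_\mu(t)\}=\mu[(g_a-g_t)\{\X-\bar\X_\mu(t)\}],
\]
so that $\|\bar\X_\mu(t)-\bar\X_\mu(a)\|\lesssim\theta_\mu$. (If $\mu g_a=0$, both means are zero.) Freezing $\bA$ at $a$ therefore yields
\[
\Big\|Q\int_J\bA\,dM\Big\|\lesssim\|\bA(a)\|\,|Q\xi|+(\theta_Q+\theta_P)\,Q\eta.
\]
By \eqref{cell} and Cauchy--Schwarz, the expectation of the right side is
\begin{align*}
E\{\|\bA(a)\|\,|Q\xi|\}+\Cov(\theta_Q,Q\eta)+(E\theta_Q+\theta_P)P\eta
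&\lesssim\sqrt{\frac\kappa q\cdot\frac{\kappa q}m}+\Big(\theta_P+\frac\kappa q\Big)\frac qm\\
&\lesssim\frac\kappa{\sqrt m}+\frac{P(Y\in J)}m.
\end{align*}
The at-risk probability $q$ has cancelled. The sum over the $m$ intervals is $\kappa\sqrt m+1/m$, and we take $m=\lceil\kappa^{-2/3}\rceil$. \hfill$\square$

\begin{lemma}\label{L2}
Let $Q$ satisfy \eqref{mom} with $\kappa\to0$, let $r_0\to\infty$, and let $\B$ be a closed ball about $\bbeta_0$ whose radius tends to zero. Then
\[
\sup_{\bbeta\in\B}\|\bH_Q(\bbeta)-\bPsi\|=o_P(1),\qquad
\sup_{\bbeta\in\B}Q\|\bpsi_{Q^0}(\cdot,\bbeta)^{\otimes2}-\bpsi^{\otimes2}\|=o_P(1).
\]
\end{lemma}

\noindent{\bf Proof.}
Below, $u$ denotes any fixed time with $P(Y\ge u)>0$. Such a $u$ can be chosen to make $E\{Q(Y>u)\}=P(Y>u)$ arbitrarily small. Splitting at $u$ shows that, for random functions $F\ge0$,
\begin{equation}\label{split}
\sup F=O_P(1)\ \text{ and }\ \sup_{Y\le u}F=o_P(1)\text{ for each }u
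\quad\Longrightarrow\quad QF=o_P(1).
\end{equation}
Next, for $\mu=Q$ or $Q^0$ and bounded $f$,
\begin{equation}\label{GC}
\sup_t|(\mu-P)\{fI(Y\le t)\}|+\sup_t|(\mu-P)\{fI(Y\ge t)\}|=o_P(1).
\end{equation}
This is the usual Glivenko--Cantelli argument: for $f\ge0$ the averages are monotone in $t$, and by \eqref{mom} they converge at each $t$ together with their one-sided limits. Now $e^{\bbeta'\X}\to e^{\bbeta_0'\X}$ uniformly over $\bbeta\in\B$, and $S_P^{(0)}$ is bounded away from zero on $[0,u]$. So \eqref{GC} gives
\begin{equation}\label{unif}
(1/S_\mu^{(0)},\bar\X_\mu,\V_\mu)(t,\bbeta)=(1/S_P^{(0)},\bar\X_P,\V_P)(t,\bbeta_0)+o_P(1)
\quad\text{uniformly on }[0,u]\times\B.
\end{equation}
Apply \eqref{split} to $F=\sup_{\B}\|\V_Q(Y,\bbeta)-\V_P(Y)\|$. Since $Q\{\Delta\V_P(Y)\}=\bPsi+o_P(1)$ by \eqref{mom}, the first claim follows.

For the second claim, take $\mu=Q^0$ and $Y\le u$ in \eqref{resid}. Substitute the limits \eqref{unif}, using that $dN_{Q^0}$ has mass at most one. Then replace $dN_{Q^0}$ by $dN_P=S_P^{(0)}d\Lambda_0$, using \eqref{GC} for the entries of $\Delta I(Y\le u)(1,\bar\X_P(Y)')/S_P^{(0)}(Y)$. This shows that $\bpsi_{Q^0}(Z,\bbeta)=\bpsi(Z)+o_P(1)$ uniformly over $Y\le u$ and $\bbeta\in\B$.

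By \eqref{split}, it remains to bound $\bpsi_{Q^0}$. For all $Z$ and all $\bbeta\in\B$,
\[
\|\bpsi_{Q^0}(Z,\bbeta)\|\lesssim1+L(Q^0),\qquad\text{where }L(\mu)=\int_0^\tau\frac{dN_\mu(t)}{\mu(Y\ge t)}.
\]
We use the familiar downward bias of the Nelson--Aalen estimator. If $\mu_m$ is the empirical measure of $m$ independent draws from a law $\mu$, then $L(\mu_m)=\sum_j\Delta_j/\#\{l:Y_l\ge Y_j\}$. Condition on the $j$th draw and use $E\{1+{\rm Bin}(m-1,q)\}^{-1}\le1/(mq)$ to obtain $EL(\mu_m)\le L(\mu)$. Applying this twice gives $EL(Q^0)\le EL(P_n)\le L(P)\lesssim\Lambda_0(\tau)$, so $L(Q^0)=O_P(1)$. \hfill$\square$

\vspace{0.5cm}
\noindent{\bf Proof of Theorem~\ref{main}.}
Lemma~\ref{L2} with $Q=P_n$ identifies $\bPsi$ as the limit in Assumption~\ref{a2} at $\bbeta_0$, so $\bPsi$ is positive definite. From now on $Q$ is the weighted subsample, for which $\kappa\lesssim1/r$. Put
\[
\bzeta_i=w_i\bpsi(Z_i^*)-P_n\bpsi,\qquad\bSigma=E(\bzeta_1^{\otimes2}\mid\F).
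\]
The $\bzeta_i$ are uniformly bounded. Given $\F$, they are independent and identically distributed with mean zero. Also $P_n\bpsi=O_P(n^{-1/2})=o_P(r^{-1/2})$ by \eqref{info}.

\medskip
\noindent{\it Step 1: the local estimator.}
By Lemma~\ref{L1},
\[
\U_Q(\bbeta_0)=\frac1r\sum_{i=1}^r\bzeta_i+o_P(r^{-1/2})=O_P(r^{-1/2}).
\]
Let $\B$ have radius $r^{-1/4}$. Integrating $\bH_Q$ along segments and using Lemma~\ref{L2}, we get
\[
\U_Q(\bbeta)=\U_Q(\bbeta_0)-\{\bPsi+o_P(1)\}(\bbeta-\bbeta_0)\qquad\text{uniformly on }\B.
\]
Hence, with probability tending to one, $(\bbeta-\bbeta_0)'\U_Q(\bbeta)<0$ on the boundary of $\B$, and $\bH_Q$ is positive definite on $\B$. The maximizer of the log partial likelihood over $\B$ is then an interior point $\tbeta$. It is the only root of $\U_Q$, because the log partial likelihood is concave everywhere and strictly concave on $\B$. Setting $\bbeta=\tbeta$ in the last display gives $\tbeta-\bbeta_0=O_P(r^{-1/2})$, and therefore
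\begin{equation}\label{lin}
\breve\bPsi/r=\bPsi+o_P(1),\qquad
\breve\bPsi(\tbeta-\bbeta_0)=\sum_{i=1}^r\bzeta_i+o_P(r^{1/2}).
\end{equation}

\noindent{\it Step 2: the local variance.}
Since $|w_i^2-w_i/n|\lesssim w_i$, Lemma~\ref{L2} lets us replace the estimated residuals in $\breve\bGamma/r$ by $\bpsi(Z_i^*)$ at a cost of $o_P(1)$. The terms with $w_i/n$ then contribute $O(1/n)$. By Chebyshev's inequality given $\F$,
\begin{equation}\label{var}
\breve\bGamma/r=\frac1r\sum_{i=1}^r(\bzeta_i+P_n\bpsi)^{\otimes2}+o_P(1)=\bSigma+o_P(1).
\end{equation}
For every unit vector $\ba$, Jensen's inequality, \eqref{draw} and the boundedness of $\bpsi$ give
\[
\ba'\bSigma\ba+(\ba'P_n\bpsi)^2=E[\{w_1\ba'\bpsi(Z_1^*)\}^2\mid\F]
\ge(P_n|\ba'\bpsi|)^2\gtrsim\{\ba'(P_n\bpsi^{\otimes2})\ba\}^2.
\]
By \eqref{info}, $P_n\bpsi\to\mathbf0$ and $P_n\bpsi^{\otimes2}\to\bPsi$ in probability. So the eigenvalues of $\bSigma$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one.

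\medskip
\noindent{\it Step 3: combining the sites.}
Restore the index $k$. By passing to subsequences we may take $K$ fixed. Put $R=\sum_kr_k$ and
\[
\W=\frac1{\sqrt R}\sum_{k,i}\bzeta_{ik},\qquad
\bar\bPsi=\sum_k\frac{r_k}R\bPsi_k,\qquad
\bar\bSigma=\sum_k\frac{r_k}R\bSigma_k,\qquad
\bOmega=\bar\bPsi^{-1}\bar\bSigma\bar\bPsi^{-1}.
\]
Then $E\|\W\|^2\lesssim1$. Summing \eqref{lin} and \eqref{var} over $k$ gives
\[
\sqrt R(\fbeta-\bbeta_0)=\bar\bPsi^{-1}\W+o_P(1),\qquad R\,\fOmega=\bOmega+o_P(1).
\]
On an event $G\in\F$ of probability tending to one, the eigenvalues of $\bar\bPsi$, $\bar\bSigma$ and $\bOmega$ lie in a fixed compact subset of $(0,\infty)$. The inverse square root is uniformly continuous near such matrices. Hence $\fOmega$ is positive definite with probability tending to one, and
\[
\fOmega^{-1/2}(\fbeta-\bbeta_0)=\bOmega^{-1/2}\bar\bPsi^{-1}\W+o_P(1).
\]
Fix $\mathbf s\in\mathbb R^p$. On $G$, the vector $\ba=\bar\bPsi^{-1}\bOmega^{-1/2}\mathbf s$ is bounded and $\F$-measurable, and $\ba'\bar\bSigma\ba=\|\mathbf s\|^2$. Given $\F$, the $\bzeta_{ik}$ are independent, centered and bounded. Thus, uniformly on $G$,
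\[
E(e^{\mathrm i\ba'\W}\mid\F)=\prod_{k=1}^K\Big\{1-\frac{\ba'\bSigma_k\ba}{2R}+O(R^{-3/2})\Big\}^{r_k}
=e^{-\|\mathbf s\|^2/2}+O(R^{-1/2}).
\]
Taking expectations and applying L\'evy's continuity theorem proves the result. \hfill$\square$

\end{document}
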